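\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}

\begin{center}
{\Large\textbf{Gaussian approximation with bounded error to partial sums,
empirical processes and the Hill estimator under random censoring}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract}\medskip

\noindent We determine when a random walk $S_k$ and a Wiener process $W$ can be
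coupled so that $S_k-W(k)$ stays bounded in probability. This is possible if and
only if the step $\xi$ has mean zero, variance one and
$\E[\xi^2\log^+|\xi|]<\infty$. One coupling then satisfies
$\PP(|S_k-W(k)|>x)\le C\,\E[\xi^2\log(1+|\xi|/x)]$ for all $k$ and $x$, with an
absolute constant $C$. Likewise, one Brownian bridge approximates the uniform
empirical process within $\OP(n^{-1/2})$ at every point, with no logarithmic
factor. As an application, we find the exact order of the remainder when one
Wiener process approximates the adapted Hill estimator, for censored Pareto
tails, at all sample fractions.

\section{\textbf{Introduction}}

\noindent Let $(X_i,Y_i)$, $1\le i\le n$, be independent and identically
distributed (iid) pairs of independent positive random variables (rv's) with
continuous distribution functions $F$ and $G$. Only $Z_i:=\min(X_i,Y_i)$ and
$\delta_i:=\one(X_i\le Y_i)$ are recorded. Suppose that $\overline F:=1-F$ and
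$\overline G:=1-G$ are regularly varying with indices $-1/\gamma_1$ and
$-1/\gamma_2$, and put $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$,
$p:=\gamma/\gamma_1$ and $q:=1-p$. Write $Z_{1:n}\le\dots\le Z_{n:n}$ for the
ordered observations and $\delta_{[i:n]}$ for their indicators. The estimator of
\cite{Hill}, adapted to censoring as in \cite{EFG}, is
$\widehat\gamma_1:=\widehat\gamma^H/\widehat p$, where
\[
\widehat\gamma^H:=\frac1k\sum_{i=1}^k\log\frac{Z_{n-i+1:n}}{Z_{n-k:n}}
\quad\text{and}\quad
\widehat p:=\frac1k\sum_{i=1}^k\delta_{[n-i+1:n]} .
\]
Here $k=k_n$ is an intermediate sequence, that is, $k\to\infty$ and $k/n\to0$.

\cite{BMN} expressed $\sqrt k(\widehat\gamma_1-\gamma_1)$ as the sum of a
Gaussian functional, a bias and a remainder $\oP(1)$. Their proof places all the
data in one uniform empirical process $\alpha_n$. The censored extremes sit next
to $1$ and the uncensored ones next to the interior point
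$\theta=\PP(\delta_1=1)$. So, besides the weighted approximation of \cite{CCHM}
by Brownian bridges $B_n$, they need its analogue inside the interval. With
$\Delta_n:=\alpha_n-B_n$, it reads
\begin{equation}\label{weighted}
\sup_{1/n\le s\le\theta}
\frac{n^{\nu}|\Delta_n(\theta)-\Delta_n(\theta-s)|}{s^{1/2-\nu}}=\OP(1).
\end{equation}
They state this for every $\theta$ and $0\le\nu<1/4$. It was taken up again by
\cite{N17,N26}.

In such arguments the error has to be small only in probability. But one Gaussian
process should serve everywhere, since $\theta$ is arbitrary and the estimator is
examined over a whole range of $k$. How small can the error at each point be under
this requirement? The ideal is an error of the size of one observation,
$\sqrt n\Delta_n(t)=\OP(1)$ at every $t$. This is the pointwise form of
(\ref{weighted}) at $\nu=1/2$. For Pareto tails, $k\widehat\gamma^H$ and
$k\widehat p$ are random walks in $k$, so the basic question is the following.
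Given iid rv's $\xi,\xi_1,\xi_2,\dots$ with partial sums $S_k$, is there a
single Wiener process $W$ such that
\begin{equation}\label{tight}
\lim_{x\to\infty}\ \sup_{k\ge1}\ \PP\left(|S_k-W(k)|>x\right)=0\,?
\end{equation}

The classical theory does not answer this. For standardized steps,
\cite{KMT1,KMT2} and \cite{Major} obtained an almost sure error $O(\log k)$
under an exponential moment, and $o(k^{1/r})$ under a moment of order $r>2$.
These rates are optimal, and an almost sure error $o(\log k)$ forces $\xi$ to be
normal \citep{Bartfai}. For the empirical process the optimal uniform error is
$n^{-1/2}\log n$, and \cite{MvZ} reached every $\nu<1/2$ at the two endpoints.
A bounded error is known at one prescribed time \citep[see][]{Rio}, but then the
coupling changes with that time. The dyadic construction of Koml\'os, Major and
Tusn\'ady serves all times, but it commits an error of order one at each of its
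$\log k$ levels.

We solve problem (\ref{tight}) completely. For standardized steps, it has a
solution if and only if $\E[\xi^2\log^+|\xi|]<\infty$. No density, symmetry or
third moment is needed, and the tail of the error obeys a universal inequality of
Berry--Esseen type. We also reach the pointwise endpoint $\nu=1/2$ for the
empirical process, while keeping (\ref{weighted}) at every $\theta$ for any
prescribed $\nu<1/2$. To our knowledge, (\ref{tight}) and this pointwise bound
have not appeared in the literature.

The construction keeps the dyadic scheme of \cite{KMT1} but replaces quantile
couplings by maximal couplings. At high levels the error is then large on a rare
event and exactly zero otherwise, so that a given time feels only finitely many
levels. Two devices are borrowed. Random halving by signs goes back to
\citet[Section 4]{KMT2}; see also \cite{Fang}. Jittering dyadic coefficients, to
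compare them with normal variables in a strong distance, is familiar from
asymptotic equivalence \citep{BCLZ}. The converse uses a different argument: we
show that the proportions of time spoiled by well separated scales add up.

Section \ref{sec2} contains the statements and Section \ref{sec3} their proofs.
Six lemmas used there are proved in the Appendix.

\section{\textbf{Main results}}\label{sec2}

\noindent All Wiener processes are standard. Statements of existence refer to a
suitable enlargement of the probability space.

\begin{theorem}\label{T1}
For iid real rv's $\xi,\xi_1,\xi_2,\dots$, the following are equivalent.
\begin{itemize}
\item[(i)] $\E\xi=0$, $\E\xi^2=1$ and $\E[\xi^2\log^+|\xi|]<\infty$.
\item[(ii)] There is a Wiener process $W$ for which $(\ref{tight})$ holds.
\item[(iii)] There is a stationary sequence $(\xi_i,N_i,g_i)_{i\in\mathbb Z}$, in
which the $\xi_i$ are iid copies of $\xi$ and the $N_i$ are iid standard normal,
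such that $\xi_i=N_i+g_i-g_{i-1}$ for all $i$.
\end{itemize}
Moreover, there is an absolute constant $C$ such that, under (i), $W$ can be
chosen with
\begin{equation}\label{main}
\sup_{k\ge1}\PP\left(|S_k-W(k)|>x\right)\le
C\,\E\left[\xi^2\log\left(1+\frac{|\xi|}{x}\right)\right],
\quad\text{for all }x>0.
\end{equation}
\end{theorem}

\begin{corollary}\label{C1}
Let $\E\xi=0$ and $\E\xi^2=1$. For $0<r<1$, there is a Wiener process with
$\sup_k\E|S_k-W(k)|^r<\infty$ if and only if $\E|\xi|^{2+r}<\infty$. For $r=1$
there is none if $\E|\xi|^3<\infty$ and $\E\xi^3\ne0$.
\end{corollary}

\begin{remark}
The right-hand side of $(\ref{main})$ is at most $C\E|\xi|^3/x$. By Corollary
\ref{C1}, the power of $x$ cannot be improved, even for bounded steps. There is no
conflict with the optimality of the almost sure rates: large errors do occur, but
they occupy a small proportion of the time.
\end{remark}

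\begin{remark}
By \cite{Heyde}, the logarithmic moment in (i) also characterizes the convergence
of $\sum_kk^{-1}\sup_x|\PP(S_k\le x\sqrt k)-\PP(N_1\le x)|$. This does not yield
(ii)$\Rightarrow$(i), because $(\ref{tight})$ allows the tail of the error to
decrease arbitrarily slowly.
\end{remark}

Next, let $\alpha_n(t):=n^{-1/2}\sum_{i=1}^n(\one(U_i\le t)-t)$, where the $U_i$
are iid and uniform on $(0,1)$.

\begin{theorem}\label{T2}
Let $0\le\nu<1/2$. There are a constant $C_\nu$ and Brownian bridges $B_n$,
$n\ge1$, such that $\Delta_n=\alpha_n-B_n$ satisfies
\begin{equation}\label{emp1}
\sup_{0\le t\le1}\PP\left(\sqrt n\,|\Delta_n(t)|>x\right)\le\frac{C_\nu}{x},
\quad\text{for all }x>0,
\end{equation}
and
\begin{equation}\label{emp2}
\sup_{0\le\theta\le1}\E\left[\sup_{t\in[0,1]:\,|t-\theta|\ge1/n}
\frac{n^\nu|\Delta_n(t)-\Delta_n(\theta)|}{|t-\theta|^{1/2-\nu}}\right]\le C_\nu .
\end{equation}
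\end{theorem}

\begin{remark}
The main point is $(\ref{emp1})$. It implies, for instance, that
$\E\int_0^1|\Delta_n(t)|^rdt=O(n^{-r/2})$ for $0<r<1$. Inequality $(\ref{emp2})$
is of the type obtained by \cite{MvZ}. It shows that the same bridges also give
$(\ref{weighted})$, for every $\theta$.
\end{remark}

We return to censored data and assume that, as $x\to\infty$,
\begin{equation}\label{hall}
\overline F(x)=c_1x^{-1/\gamma_1}\left(1+O(A(x))\right),\qquad
\overline G(x)=c_2x^{-1/\gamma_2}\left(1+O(A(x))\right).
\end{equation}
Here $c_1,c_2>0$, and $A\ge0$ is non-increasing, tends to zero and satisfies
$A(x/2)=O(A(x))$. This covers the usual second-order conditions with negative
parameters, as in \cite{BMN}. The case $A\equiv0$ is that of tails which are
ultimately Pareto. Let $h=h_n$ be the $(1-k/n)$-quantile of $Z_1$.

\begin{theorem}\label{T3}
Assume $(\ref{hall})$. For each $n$ there are independent Wiener processes
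$W_n^{(1)}$ and $W_n^{(2)}$, not depending on $k$, with the following property.
For every intermediate sequence $k$, with $r_n:=k^{-1/2}+\sqrt kA(h)$,
\begin{equation}\label{hill1}
\sqrt k(\widehat\gamma^H-\gamma)=\gamma\frac{W_n^{(1)}(k)}{\sqrt k}+\OP(r_n),\quad
\sqrt k(\widehat p-p)=\sqrt{pq}\,\frac{W_n^{(2)}(k)}{\sqrt k}+\OP(r_n),
\end{equation}
and, with $W_n:=\sqrt p\,W_n^{(1)}-\sqrt q\,W_n^{(2)}$,
\begin{equation}\label{hill2}
\sqrt k(\widehat\gamma_1-\gamma_1)
=\frac{\gamma_1}{\sqrt p}\,\frac{W_n(k)}{\sqrt k}+\OP(r_n).
\end{equation}
If $A\equiv0$, no Wiener processes $W_n$ make the remainder in $(\ref{hill2})$
equal to $\oP(k^{-1/2})$ for every intermediate sequence.
\end{theorem}

\begin{remark}
The term $\sqrt kA(h)$ bounds the bias, which we do not separate from the
remainder. The term $k^{-1/2}$ is the price of the Gaussian approximation itself.
The bound of \cite{KMT1} would give $k^{-1/2}\log k$ in its place.
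\end{remark}

\section{\textbf{Proofs}}\label{sec3}

\noindent We first fix some notation. The letter $C$ stands for finite constants,
which are absolute in the proof of (\ref{main}). We write $\Law$ for a law and
$\Phi$ for the standard normal law. For a signed measure $\mu$ on $\mathbb R$, put
\[
\|\mu\|:=\int(1+y^2)\,|\mu|(dy).
\]
We fix a rv $\eta$ whose characteristic function $\chi$ is even, infinitely
differentiable and supported in $[-1,1]$. For example, take for $\chi$ the
normalized convolution square of an even smooth bump on $[-1/2,1/2]$. All moments
of $\eta$ are finite.

For an interval $I$ with endpoints $I_-,I_+$ and midpoint $I_0$, and a function
$M$, let
\[
M_I:=M(I_0)-\tfrac12\left(M(I_-)+M(I_+)\right).
\]
Let $\Lambda_I$ be the tent function on $I$ with $\Lambda_I(I_0)=1$. If $M(0)=0$,
then
\begin{equation}\label{schauder}
M(k)=k2^{-J}M(2^J)+\sum_IM_I\Lambda_I(k),\qquad k=0,1,\dots,2^J,
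\end{equation}
where $I$ runs through the dyadic subintervals of $[0,2^J]$ of length
$2L=2^{j+1}$, $0\le j<J$. We list them by decreasing length. For a given $k$, at
most one interval of each length contributes. For a Wiener process, the $W_I$ are
independent centred normal rv's with variances $L/2$, and they are independent of
$W(2^J)$.

For the converse we need a distance between processes. On $L^1[0,L]$ modulo
constants, consider the continuous metric
\[
d_{x,L}(u,v):=\inf_{a\in\mathbb R}\frac1L\int_0^L
\min\left(1,\frac{|u(t)-v(t)-a|}{x}\right)dt .
\]
For processes $P$ and $Q$, let $\D(P,Q;x,L)$ be the infimum of $\E d_{x,L}(P,Q)$
over their couplings. The Kantorovich--Rubinstein theorem
\citep[Theorem 1.14]{Villani} states that
\begin{equation}\label{KR}
\D(P,Q;x,L)=\sup_f\left\{\E f(P)-\E f(Q)\right\},
\end{equation}
where $f$ is $1$-Lipschitz for $d_{x,L}$. As $d_{x,L}\le1$, we may take
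$0\le f\le1$. In particular, $\D$ obeys the triangle inequality. A random walk is
regarded as the process $S(t):=S_{\lfloor t\rfloor}$.

\subsection{Proof of Theorem \ref{T1}}

Steps 1 and 2 prove (\ref{main}). By dominated convergence, this gives
(i)$\Rightarrow$(ii). Step 3 proves (ii)$\Leftrightarrow$(iii) and Step 4 proves
(ii)$\Rightarrow$(i).\medskip

\noindent\textit{Step 1: bounded steps.} Let $\E\xi=0$, $\E\xi^2=1$ and
$|\xi|\le K$. We construct $W$ with
\begin{equation}\label{bounded}
\sup_k\PP(|S_k-W(k)|>x)\le CK/x,\qquad x>0.
\end{equation}
Let $L_0$ be the power of two in $[K^2,2K^2)$, and let $2^J>L_0$. Place an iid
sample in the $2^J$ unit cells of $[0,2^J]$ and go through the list of dyadic
intervals. If $I$ currently holds $x_1,\dots,x_{2L}$, draw fresh independent
symmetric signs $\varepsilon_1,\dots,\varepsilon_L$, and exchange $x_i$ with
$x_{L+i}$ when $\varepsilon_i=-1$. The arrangement is an iid sample at every stage.
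Call the final one $\xi_1,\dots,\xi_{2^J}$. Later exchanges do not alter the sums
over the two halves of $I$, so
\[
S_I=K\sum_{i=1}^Lw_i\varepsilon_i,\qquad w_i:=\frac{x_i-x_{L+i}}{2K}\in[-1,1].
\]
The sum $V:=\sum w_i^2$ has mean $v:=L/(2K^2)$ and variance at most $v$.

Let $\eta(0):=0$, let $\eta(L_0),\eta(2L_0),\dots$ be fresh independent copies of
$\eta$, and interpolate linearly. Put $M(k):=S_k+K\eta(k)$. Let $\G_I$ be
generated by the initial sample, by $\eta(2^J)$, and by the signs and the values
$\eta(I'_0)$ of all intervals $I'$ which precede $I$. If $L\ge L_0$, then
$v\ge1/2$ and
\[
\frac{M_I}{\sqrt{L/2}}=\frac{\sum_iw_i\varepsilon_i+\eta(I_0)+b}{\sqrt v},
\qquad b:=-\tfrac12\left(\eta(I_-)+\eta(I_+)\right).
\]
Here $b$ and the $w_i$ are $\G_I$-measurable, while the signs and $\eta(I_0)$ are
independent of $\G_I$. Lemma \ref{Lsigns} gives
\begin{equation}\label{level}
\E\left\|\Law\left(M_I/\sqrt{L/2}\ \big|\ \G_I\right)-\Phi\right\|\le CK/\sqrt L .
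\end{equation}
If $L<L_0$, then $L<K^2$ and $M_I=S_I$ has second moment $L/2$. The left-hand side
of (\ref{level}) is then at most $4$, so (\ref{level}) holds again.

We apply Lemma \ref{Ldyadic} with $\omega(y)=CK/y$, and Markov's inequality to
$K\eta(k)$. For fixed $k$, the linear term $k2^{-J}(M(2^J)-W(2^J))$ tends to zero
in probability as $J\to\infty$. Hence the $J$th coupling $\PP_J$ satisfies
\[
\limsup_{J\to\infty}\PP_J(|S_k-W(k)|>x)\le CK/x,\quad\text{for all $k$ and $x$.}
\]
Continue the sample by independent steps. The $\PP_J$ become laws on
$\mathbb R^{\mathbb N}\times C[0,\infty)$ with fixed marginals, so they have a weak
limit point. The events above are open, so this limit satisfies
(\ref{bounded}).\medskip

\noindent\textit{Step 2: general steps.} Assume (i) and put
\[
e(y):=\E\left[\xi^2\min(1,|\xi|/y)\right],\qquad
\psi(x):=\int_x^\infty\frac{e(y)}{y}\,dy .
\]
The function $e$ is continuous and non-increasing from $1$ to $0$, and $ye(y)$ is
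non-decreasing. Therefore $e(x)\le\psi(x)$ and $\psi(x/2)\le2\psi(x)$. Since
$\E[\xi^2;|\xi|\ge1/2]\ge3/4$, we have
\begin{equation}\label{elow}
e(y)\ge\tfrac34\min\left(1,1/(2y)\right).
\end{equation}
The integral $\int_x^\infty\min(1,s/y)\,dy/y$ equals $s/x$ for $s\le x$ and
$1+\log(s/x)$ for $s>x$. So it is at most $2\log(1+s/x)$, and it suffices to prove
(\ref{main}) with the bound $C\psi(x)$.

Choose $K$ with $e(K)=1/16$. By (\ref{elow}), $K\ge6$. Call a step \emph{large} if
its modulus exceeds $K$, and \emph{small} otherwise. Since
$\E[\xi^2;|\xi|>K]\le1/16$, a step is large with probability at most $1/576$. For
the same reason, the conditional mean $\mu$ and variance $\sigma^2$ of a small step
satisfy $|\mu|\le1/50$ and $1/2\le\sigma^2\le2$. A standardized small step is thus
bounded by $2K$. Let $(S',W')$ be the coupling of Step 1 for its law.

Independently of $(S',W')$, decide which steps are large and draw their values. If
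step $i$ is the $l$th small one, put
\[
\xi_i:=\mu+\sigma(S'_l-S'_{l-1}),\qquad
\xi_i^*:=\mu+\sigma(W'(l)-W'(l-1)).
\]
For large steps put $\xi_i^*:=\xi_i$. The $\xi_i$ are iid with the required law,
and the $\xi_i^*$ are iid with mean zero and variance one. Let $S^*$ be their walk.
The number of small steps up to time $k$ is independent of $(S',W')$, so
\begin{equation}\label{first}
\sup_k\PP(|S_k-S_k^*|>x)\le\min(1,CK/x)\le C\psi(x).
\end{equation}
The last inequality holds because $e(x)\ge\min(1,K/x)/16$.

It remains to couple $S^*$ with a Wiener process. Let $\G_I$ be generated by
$S^*_{2^J}$ and the coefficients of $S^*$ which precede $I$. Let $T_1$ and $T_2$ be
the sums over the two halves of $I$, divided by $\sqrt L$, and let $\mu_L$ be their
common law. Put $T_\pm:=(T_1\pm T_2)/\sqrt2$, so that $S_I^*/\sqrt{L/2}=T_-$. By
independence of the increments, $\Law(T_-|\G_I)=\Law(T_-|T_+)$. Let $\Pi$ be the
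law of $(T_+,T_-)$ and $\Pi_+$ its first marginal. Then
\begin{align*}
\E\|\Law(T_-|T_+)-\Phi\|&=\int(1+t_-^2)\,d|\Pi-\Pi_+\otimes\Phi|\\
&\le3\int(1+t_-^2)\,d|\Pi-\Phi\otimes\Phi|\le12\,\|\mu_L-\Phi\| .
\end{align*}
The last step uses the orthogonal invariance of $\Phi\otimes\Phi$, the inequality
$1+t_-^2\le(1+t_1^2)(1+t_2^2)$ and the identity
$\mu_L\otimes\mu_L-\Phi\otimes\Phi=(\mu_L-\Phi)\otimes\mu_L+\Phi\otimes(\mu_L-\Phi)$.
By Lemma \ref{Llind}, we may apply Lemma \ref{Ldyadic} with $\omega=Ce$. Letting
$J\to\infty$ as in Step 1, we get $W$ with
$\sup_k\PP(|S_k^*-W(k)|>x)\le C\psi(x)$. We glue this coupling to the previous one
along $S^*$. Together with (\ref{first}), this proves (\ref{main}).\medskip

\noindent\textit{Step 3: stationarity.} This step is the familiar link between
tightness and coboundaries \citep[cf.][]{Schmidt}. Under (iii),
$S_k-\sum_{i=1}^kN_i=g_k-g_0$ is bounded in probability. Interpolating the normal
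walk by Brownian bridges gives (ii).

Under (ii), put $g_i:=S_i-W(i)$ and $N_i:=W(i)-W(i-1)$. Shift the sequence
$(\xi_i,N_i,g_i)$ by an independent time which is uniform on $\{1,\dots,T\}$. By
(\ref{tight}), the resulting laws are tight. Any limit point as $T\to\infty$ is
stationary, has the required iid marginal sequences and satisfies
$\xi_i=N_i+g_i-g_{i-1}$. Its two-sided extension gives (iii). By Fatou's lemma, it
also satisfies
\begin{equation}\label{fatou}
\E|g_0|^r\le\sup_k\E|S_k-W(k)|^r,\qquad r>0.
\end{equation}

\noindent\textit{Step 4: necessity.} Assume (ii). Then $S_k/\sqrt k$ is
asymptotically standard normal, which forces $\E\xi=0$ and $\E\xi^2=1$
\citep[\S35]{GK}. Subtracting an independent copy of the coupling shows that
$(\xi_1-\xi_2)/\sqrt2$ also satisfies (ii). By Fubini's theorem, the logarithmic
moment of $\xi$ is finite as soon as that of this difference is. We may therefore
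assume that $\xi$ is symmetric.

Let $\tau(y):=\E[\xi^2;|\xi|>y]$ and $g(t):=S(t)-W(t)$. Choose a power of two
$x_1\ge1$ with $\tau(x_1)\le1/2$ and $\sup_t\E\min(1,|g(t)|/x_1)\le1/2$. For
$i\ge1$ put
\[
m_i:=\lfloor i^{1/3}\rfloor,\qquad z_i:=2^{m_i}x_i,\qquad
x_{i+1}:=2^{m_i}z_i,\qquad\tau_i:=\tau(z_i).
\]
For $i\le R$, apply Lemma \ref{Ladd} with $x=x_i$, $L=z_i^2$ and $K=2^{m_i}$, taking
for $T$ one large power of two. The left-hand sides telescope, every $\rho(x_i)$ is
at most $1/2$, and $\sum_i2^{-m_i/2}<\infty$. As $R$ is arbitrary, we obtain
\begin{equation}\label{sumD}
\sum_{i\ge1}\D(S,W;x_i,z_i^2)<\infty .
\end{equation}

Next we show that, on the same range of scales, $S$ is close to $\sigma_iW$, where
$\sigma_i^2:=1-\tau_i\ge1/2$. Up to time $z_i^2$, the walk coincides with the one
whose steps are $\xi_l\one(|\xi_l|\le z_i)$, except with probability at most
$z_i^2\PP(|\xi|>z_i)$. The truncated steps have mean zero and variance
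$\sigma_i^2$. Apply (\ref{main}) to them, after standardization, and integrate
over $x\in(0,x_i)$. This gives
\[
\D(S,\sigma_iW;x_i,z_i^2)\le z_i^2\PP(|\xi|>z_i)+\frac1{x_i}
+C\,\E\left[\xi^2\ell(|\xi|/x_i);|\xi|\le z_i\right],
\]
where the term $1/x_i$ accounts for non-integer times and
\[
\ell(w):=\int_0^1\log(1+w/s)\,ds\le\min\left(2\sqrt w,\ 1+\log(1+w)\right).
\]
The first two terms are summable in $i$, because $\E\xi^2<\infty$ and $x_i$, $z_i$
grow at least geometrically. For $i\ge2$, we split the expectation at
$|\xi|=z_{i-1}$ and bound it by $2^{1-m_{i-1}/2}+3m_i(\tau_{i-1}-\tau_i)$.

On the other hand, $-\log\sigma_i\ge\tau_i/2$, so Lemma \ref{Lgauss} gives
\[
\D(W,\sigma_iW;x_i,z_i^2)\ge\tfrac12\kappa u_i,\qquad
u_i:=\min(m_i\tau_i,1/m_i).
\]
By the triangle inequality and (\ref{sumD}), there is a summable sequence $(s_i)$
such that
\begin{equation}\label{ui}
u_i\le s_i+Cm_i(\tau_{i-1}-\tau_i),\qquad i\ge2 .
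\end{equation}

There are at least $3m^2$ indices $i$ with $m_i=m$. Let $\Sigma_m$ be the sum of the
$u_i$ over them, and let $\tau^{(m)}$ be the last, hence smallest, of their
$\tau_i$. Then
\begin{equation}\label{Sm}
\Sigma_m\ge3\min\left(m^3\tau^{(m)},m\right)\ge3m\tau^{(m)} .
\end{equation}
Summing (\ref{ui}) by parts, we get, with a finite $C'$ not depending on $R$,
\[
\sum_{m=2}^R\Sigma_m\le C'+C\sum_{m=2}^R\tau^{(m)}
\le C'+C\sum_{m=2}^R\frac{\Sigma_m}{3m}.
\]
Hence $\sum_m\Sigma_m<\infty$. By (\ref{Sm}), $\tau^{(m)}=o(m^{-3})$. Since
$\tau_i\le\tau^{(m_i-1)}$, it follows that $u_i=m_i\tau_i$ for large $i$. Thus
$\sum_im_i\tau_i<\infty$. Finally, $\log(z_{i+1}/z_i)\le3m_i$, so
\[
\E\left[\xi^2\log^+(|\xi|/z_1)\right]=\int_{z_1}^\infty\frac{\tau(y)}y\,dy
\le3\sum_{i\ge1}m_i\tau_i<\infty .
\]
This is (i).\hfill$\Box$

\subsection{Proof of Corollary \ref{C1}}

For $0<r<1$, the integral $\int_0^\infty x^{r-1}\log(1+s/x)\,dx$ is a finite
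multiple of $s^r$. So sufficiency follows from (\ref{main}).

For necessity we may again take $\xi$ symmetric. We use the stationary sequence of
Step 3, for which $\E|g_0|^r<\infty$ by (\ref{fatou}). The function
$\cos s-1+s^2/2$ is non-negative, and it is at least $s^2/4$ for $|s|\ge3$. Hence,
for $y=2^j$, we have $\E\cos(\xi/y)\ge1-(1/2-\tau(3y)/4)y^{-2}$. Raising this to
the power $y^2$ gives
\[
\frac{\tau(3y)}8-\frac C{y^2}\le\E\cos(S_{y^2}/y)-e^{-1/2}
\le2\,\E\min(2,|g_0|/y),
\]
where the second inequality compares $S_{y^2}$ with $N_1+\dots+N_{y^2}$. Multiply
by $y^r$ and sum over $j\ge0$. The right-hand side sums to at most a multiple of
$\E|g_0|^r$. So $\sum_j2^{jr}\tau(3\cdot2^j)<\infty$, which means that
$\E|\xi|^{2+r}<\infty$.

Now let $r=1$ and $\E|\xi|^3<\infty$, without symmetry, and suppose that such a
Wiener process exists. Then $\E|g_0|<\infty$. Put $T_k:=k^{-1/2}\sum_{i=1}^kN_i$.
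The rv's $g_k-g_0$ are uniformly integrable, so Taylor's formula yields
\[
\sqrt k\,\E\sin(S_k/\sqrt k)=\E[(g_k-g_0)\cos T_k]+o(1).
\]
The conditional mean of $g_0$ given all the $N_i$ can be approximated in $L^1$ by
functions of finitely many of them. Therefore
$\E[g_0\cos T_k]\to e^{-1/2}\E g_0$. By stationarity and the same argument,
$\E[g_k\cos T_k]$ has the same limit. So the right-hand side tends to zero. By the
third-order expansion of the characteristic function, the left-hand side tends to
$-e^{-1/2}\E\xi^3/6$. Hence $\E\xi^3=0$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

Put $\beta:=(1/2-\nu)/2$. Constants may now depend on $\nu$. Let
$2^J\le n<2^{J+1}$. A dyadic subinterval of $[0,1]$ has \emph{level} $j$ if its
length is $2^{j-J}$. It contains $n_I$ observations, with mean
$n_j:=n2^{j-J}\in[2^j,2^{j+1})$. Attach independent copies of $\eta$ to the points
$i2^{-J}$, $0<i<2^J$, put $\eta(0):=\eta(1):=0$, and interpolate linearly. Let
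$M:=\sqrt n\alpha_n+\eta(\cdot)$.

We go through the intervals of levels $J,\dots,1$ in this order. By the past of $I$
we mean the counts, the values of $\eta(\cdot)$ and the auxiliary variables used
before $I$. Given the past, $M_I=R+\eta(I_0)+b$, where $R$ is half a sum of $n_I$
independent symmetric signs and $b=-(\eta(I_-)+\eta(I_+))/2$ is known. Apply Lemma
\ref{Lsigns} with $V=n_I/4$ and $v=n_j/4$. It shows that the total variation
between this conditional law and $\mathcal N(0,n_j/4)$ has mean at most
$C2^{-j/2}$.

Tusn\'ady's lemma \citep{BM} states that $R$ can be coupled with a standard normal
$N$ so that $|R-\sqrt{n_I}N/2|\le1+N^2/8$. Given the past, the two laws above
therefore have a coupling whose difference is at most
\[
1+\frac{N^2}8+\frac{|n_I-n_j|}{2\sqrt{n_j}}|N|+|\eta(I_0)|+|b| .
\]
Each moment of this quantity is bounded uniformly in $n$ and $I$. We modify this
coupling by Lemma \ref{Llazy}, with $a=2^{\beta j}$. Then we draw $\Gamma_I$ from
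the conditional law of the second coordinate, given that the first equals $M_I$.
The rv $\Gamma_I$ has law $\mathcal N(0,n_j/4)$ and is independent of the past. The
error $d_I:=M_I-\Gamma_I$ satisfies
\begin{equation}\label{dI}
\PP(d_I\ne0)\le C2^{-\beta j},\qquad \E d_I^2\le C2^{\beta j},\qquad
\left(\E|d_I|^r\right)^{1/r}\le C2^{\beta j},
\end{equation}
where $r:=2/\beta$. For the second bound, the term $2a$ of Lemma \ref{Llazy} is
counted only on $\{d_I\ne0\}$.

The $\Gamma_I$ are independent. So they are the coefficients of $\sqrt nB_n$ for a
Brownian bridge $B_n$, which we complete independently inside the cells of level
zero. Then
\[
\sqrt n\Delta_n(t)=\sum_Id_I\Lambda_I(t)+\zeta(t).
\]
Here $\zeta$ consists of $-\eta(\cdot)$ and of the deviations of $\sqrt n\alpha_n$
and $\sqrt nB_n$ from their linear interpolations. Since $n_0<2$, each moment of
the supremum of $|\zeta|$ over one cell of level zero is uniformly bounded.

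Fix $t$. We use the union bound for the levels with $2^{\beta j}>x$, and the
inequalities of Chebyshev and Minkowski for the others. By (\ref{dI}),
\[
\PP(\sqrt n|\Delta_n(t)|>x)\le\frac Cx+C\sum_{2^{\beta j}>x}2^{-\beta j}
+\frac C{x^2}\Big(\sum_{2^{\beta j}\le x}2^{\beta j/2}\Big)^2\le\frac Cx .
\]
This is (\ref{emp1}).

Next fix $\theta$ and an integer $l\ge0$. Let $\Omega_l$ be the supremum of
$\sqrt n|\Delta_n(t)-\Delta_n(\theta)|$ over $|t-\theta|\le2^l/n$. For $j\le l$,
this window meets at most $C2^{l-j}$ intervals of level $j$. By the third bound in
(\ref{dI}), level $j$ contributes at most $C2^{(l-j)/r}2^{\beta j}$ to
$\E\Omega_l$. The same holds for $\zeta$, with $j=0$. For $j>l$, the window meets
at most three intervals of level $j$, and their tents vary on it by at most
$C2^{l-j}$. Hence
\[
\E\Omega_l\le C\sum_{j\le l}2^{\beta(l-j)/2}2^{\beta j}
+C\sum_{j>l}2^{l-j}2^{\beta j}\le C2^{\beta l}.
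\]
The inner supremum in (\ref{emp2}) is at most
$\sum_{l\ge1}2^{-2\beta(l-1)}\Omega_l$, and (\ref{emp2}) follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{T3}}

Constants may now depend on $F$ and $G$. Let
$\overline H^{(j)}(z):=\PP(Z_1>z,\delta_1=j)$, $p_1:=p$, $p_0:=q$ and $c:=c_1c_2$.
In $\overline H^{(1)}(z)=\int_z^\infty\overline G\,dF$, insert (\ref{hall}) for
$\overline G$, integrate by parts, and then insert (\ref{hall}) for $\overline F$.
The same computation applies to $\overline H^{(0)}$. We find
\begin{equation}\label{sub}
\overline H^{(j)}(z)=p_jcz^{-1/\gamma}\left(1+O(A(z))\right),\qquad j=0,1 .
\end{equation}

Put $V_i:=\overline H^{(\delta_i)}(Z_i)/p_{\delta_i}$. This is a rescaling of the
transformation of \cite{EK} used by \cite{BMN}. By continuity, there is
$s_0\in(0,1)$ such that $\PP(V_i\le s,\delta_i=j)=p_js$ for $s\le s_0$. Whenever
$V_i>s_0$, replace $(V_i,\delta_i)$ by a fresh pair, made of a uniform rv on
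$(s_0,1)$ and an independent Bernoulli$(p)$ rv. Each resulting pair
$(V_i',\delta_i')$ consists of a uniform rv on $(0,1)$ and an independent
Bernoulli$(p)$ rv. By R\'enyi's representation, the rv's
\[
E_i:=i\log(V'_{i+1:n}/V'_{i:n}),\qquad1\le i\le n,\qquad V'_{n+1:n}:=1,
\]
are iid standard exponential. The indicators $D_i$ attached to the $V'_{i:n}$ are
iid Bernoulli$(p)$ and independent of the $E_i$. We apply Theorem \ref{T1}
separately to $E_i-1$ and to $(D_i-p)/\sqrt{pq}$. This gives independent Wiener
processes such that, for all sequences $k\le n$,
\begin{equation}\label{walks}
\sum_{i=1}^k(E_i-1)=W_n^{(1)}(k)+\OP(1),\qquad
\sum_{i=1}^k(D_i-p)=\sqrt{pq}\,W_n^{(2)}(k)+\OP(1).
\end{equation}

Let $k$ be intermediate and put $\zeta_i:=-\gamma\log(V_i'/c)$. By (\ref{sub}), for
large $n$, every pair with $Z_i>h/2$ is unmodified and satisfies
$|\zeta_i-\log Z_i|\le a_n:=CA(h)$. Moreover, $Z_{n-k:n}/h$ and $nV'_{k+1:n}/k$
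tend to one in probability. So, with probability tending to one, these pairs
include the $k+1$ largest $Z_i$ and the $k+1$ largest $\zeta_i$. On this event the
corresponding order statistics of the $\log Z_i$ and of the $\zeta_i$ differ by at
most $a_n$, whence
\[
\Big|\widehat\gamma^H-\frac\gamma k\sum_{i=1}^kE_i\Big|\le2a_n .
\]
The two sets of $k$ top indices can differ only at those $i$ for which
$|\log(V_i'/V'_{k+1:n})|\le2a_n/\gamma$. Given $V'_{k+1:n}=s\le2k/n$, the other
points are uniform on $(0,s)$ or on $(s,1)$. So the conditional mean number of such
$i$ is at most $1+Cka_n$. Thus $k\widehat p=\sum_{i\le k}D_i+\OP(1+ka_n)$, and
(\ref{hill1}) follows from (\ref{walks}). We then obtain (\ref{hill2}) from
\[
\widehat\gamma_1-\gamma_1
=\frac{(\widehat\gamma^H-\gamma)-\gamma_1(\widehat p-p)}{\widehat p}
\quad\text{and}\quad\frac1{\widehat p}=\frac1p+\OP(k^{-1/2}+a_n).
\]

Finally, let $A\equiv0$. With probability tending to one,
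\[
Q_k:=pk\left(\widehat\gamma_1/\gamma_1-1\right)
=\frac{pk}{\sum_{i\le k}D_i}\sum_{i\le k}(pE_i-D_i).
\]
It follows that $Q_{k+1}-Q_k=pE_{k+1}-D_{k+1}+\oP(1)$. A remainder $\oP(k^{-1/2})$
along both $k$ and $k+1$ would give
$Q_{k+1}-Q_k=\sqrt p\,(W_n(k+1)-W_n(k))+\oP(1)$. Then $pE_1-D_1$ would have law
$\mathcal N(0,p)$, although it is bounded below.\hfill$\Box$\medskip

\noindent\textbf{Concluding notes}\medskip

\noindent The growth of the error in the strong invariance principle can be
confined to exceptional times. Under the condition $\E[\xi^2\log^+|\xi|]<\infty$,
and only then, a standardized random walk is a Gaussian random walk plus the
increment of a stationary sequence. For censored Pareto tails, this fixes at
$k^{-1/2}$ the order of the remainder in a Gaussian approximation common to all
sample fractions. We have not determined whether one coupling can satisfy both
(\ref{emp1}) and the exact uniform rate $n^{-1/2}\log n$. Theorem \ref{T2} comes
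within an arbitrarily small power of $n$ of that rate.

\section{\textbf{Appendix}}

\begin{lemma}\label{Ldyadic}
Let $M$ be a process on $\{0,\dots,2^J\}$ with $M(0)=0$. Let the $\sigma$-fields
$\G_I$ increase along the list of dyadic intervals, and let $M_{I'}$ be
$\G_I$-measurable whenever $I'$ precedes $I$. Let $\omega>0$ be non-increasing,
with $y\omega(y)$ non-decreasing. Suppose that, for every $I$ of length $2L$,
\[
\E\left\|\Law\left(M_I/\sqrt{L/2}\ \big|\ \G_I\right)-\Phi\right\|\le\omega(\sqrt L).
\]
Then there is a Wiener process $W$ such that, for all $k\le2^J$ and $x>0$,
\[
\PP\left(\left|M(k)-W(k)-k2^{-J}\left(M(2^J)-W(2^J)\right)\right|>x\right)
\le C\int_x^\infty\frac{\omega(y)}y\,dy .
\]
\end{lemma}

\begin{proof}
We treat the intervals in their order, using fresh uniform rv's for each. Adding
the earlier uniform rv's to $\G_I$ does not change the conditional law $P$ of
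$T:=M_I/\sqrt{L/2}$. Put $N_I:=T$ with probability $(d(P\wedge\Phi)/dP)(T)$.
Otherwise draw $N_I$ from the normalized measure $(\Phi-P)^+$. Then $N_I$ is
standard normal and independent of the enlarged $\G_I$, hence of all earlier
$N_{I'}$. On $\{T\ne N_I\}$, the conditional sub-distributions of $T$ and $N_I$ are
$(P-\Phi)^+$ and $(\Phi-P)^+$. Therefore
\[
\E\left[(2+T^2+N_I^2)\one(T\ne N_I)\right]=\E\|P-\Phi\|\le\omega(\sqrt L).
\]
Let $W_I:=\sqrt{L/2}\,N_I$. Complete $W$ by an independent value $W(2^J)$ and by
independent bridges between the integers. The errors $d_I:=M_I-W_I$ satisfy
$\PP(d_I\ne0)\le\omega(\sqrt L)$ and $\E d_I^2\le L\omega(\sqrt L)$. By
(\ref{schauder}), the union bound and the inequalities of Chebyshev and Minkowski,
the probability in question is at most
\[
\sum_{2^{j/2}>x}\omega(2^{j/2})
+\frac1{x^2}\Big(\sum_{2^{j/2}\le x}\left(2^j\omega(2^{j/2})\right)^{1/2}\Big)^2 .
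\]
The first term is at most $\omega(x)+C\int_x^\infty\omega(y)\,dy/y$. In the second,
$2^j\omega(2^{j/2})\le2^{j/2}x\omega(x)$, so this term is at most $C\omega(x)$.
Finally, $\omega(x)\le\int_x^\infty\omega(y)\,dy/y$, because
$\omega(y)\ge x\omega(x)/y$ for $y\ge x$.
\end{proof}

\begin{lemma}\label{Lsigns}
Let $R:=\sum_iw_i\varepsilon_i$ be a finite sum, where $|w_i|\le1$ and the
$\varepsilon_i$ are independent symmetric signs, independent of $\eta$. Put
$V:=\sum_iw_i^2$. For all $b\in\mathbb R$ and $v\ge1/2$,
\[
\left\|\Law\left(\frac{R+\eta+b}{\sqrt v}\right)-\Phi\right\|\le C\epsilon,
\qquad\text{where }\epsilon:=\frac{1+b^2}{\sqrt v}+\frac{|V-v|}v .
\]
\end{lemma}

\begin{proof}
The left-hand side is at most $3+(V+\E\eta^2+b^2)/v\le C(1+\epsilon)$. So we may
assume that $\epsilon\le1/2$. Then $V\ge2$, $1/2\le V/v\le3/2$ and
$|b|\le\sqrt v$. In this range $\|\mathcal N(b/\sqrt v,V/v)-\Phi\|\le C\epsilon$,
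and the map $y\mapsto(\sqrt Vy+b)/\sqrt v$ changes $\|\cdot\|$ by a bounded factor.
It thus suffices to show that $\|\Law((R+\eta)/\sqrt V)-\Phi\|\le C/V$.

Let $u$ be the difference of these two densities and $\widehat u$ its Fourier
transform. On $[-1,1]$, the function $\varphi(s):=-\log\cos s-s^2/2$ is
non-negative, and $|\varphi^{(l)}(s)|\le C|s|^{4-l}$ for $0\le l\le3$. For
$|t|\le\sqrt V$ we have
\[
\widehat u(t)=e^{-t^2/2}\left(\chi(t/\sqrt V)e^{-\Psi(t)}-1\right),\qquad
\Psi(t):=\sum_i\varphi(w_it/\sqrt V)\ge0 .
\]
Since $\sum w_i^4\le V$, we have $|\Psi^{(l)}(t)|\le C|t|^{4-l}/V$. Since $\chi$ is
smooth and even, $\chi(t/\sqrt V)-1$ and its first three derivatives are bounded by
$C(1+t^2)/V$. For $|t|>\sqrt V$, we have $\widehat u(t)=-e^{-t^2/2}$ and
$1\le t^2/V$. Altogether $|\widehat u^{(l)}(t)|\le CV^{-1}e^{-t^2/4}$ for all $t$
and $0\le l\le3$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
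\[
\int(1+y^2)|u(y)|\,dy\le\Big(\pi\int(1+y^2)^3u(y)^2\,dy\Big)^{1/2}\le C/V .\qedhere
\]
\end{proof}

\begin{lemma}\label{Llind}
In Step 2 of the proof of Theorem \ref{T1}, the law $\mu_L$ of $S_L^*/\sqrt L$
satisfies $\|\mu_L-\Phi\|\le Ce(\sqrt L)$ for all $L\ge1$.
\end{lemma}

\begin{proof}
By (\ref{elow}), $L^{-1/2}\le3e(\sqrt L)$. As $\|\mu_L-\Phi\|\le4$, we may assume
that $L\ge4$. We use Lindeberg's replacement method. Let $f$ be measurable with
$|f(y)|\le1+y^2$, and let the $N_l$ be fresh independent standard normal rv's. Put
$T_i:=L^{-1/2}(\sum_{l<i}N_l+\sum_{i<l\le L}\xi_l^*)$. Then
\[
\int f\,d(\mu_L-\Phi)=\sum_{i=1}^L
\E\left[f(T_i+\xi_i^*/\sqrt L)-f(T_i+N_i/\sqrt L)\right].
\]
Fix $i$, and condition on the positions and values of the large steps in $T_i$.
Then $T_i$ is normal, with some mean $m$ and variance $s^2\le2$, and $\E m^2\le1$.
Let $\mathcal B$ be the event that $T_i$ contains more than $L/2$ large steps.

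Outside $\mathcal B$ we have $s^2\ge1/8$. The function
$\widetilde f(u):=\int f(m+u+sy)\,\Phi(dy)$ and its first three derivatives are
then bounded by $C(1+m^2+u^2)$. So $\widetilde f$ differs from its second-order
Taylor polynomial at zero by at most $C(1+m^2)\min(u^2,|u|^3)$. The rv's $\xi_i^*$
and $N_i$ have the same first two moments, and
$\E[\xi_i^{*2}\min(1,|\xi_i^*|/y)]\le e(y)+C/y$. The complement of $\mathcal B$
therefore contributes at most $Ce(\sqrt L)/L$ to the $i$th term.

The event $\mathcal B$ contributes at most $C\E[(1+T_i^2)\one_{\mathcal B}]$. Now
$T_i^2$ is at most the sum of the squares of its $L-1$ steps. On $\mathcal B$,
whichever step is singled out, more than $L/2-1$ of the others are large. By
independence and Chernoff's bound, the contribution is at most $CL\exp(-L/C)$.
Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}\label{Ladd}
Let each of $P$ and $Q$ be either $\sigma W$ with $\sigma\le1$, or a random walk
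with centred steps of variance at most one. In the latter case let $L$ be an
integer. Take any coupling of $P$ and $Q$ on $[0,T]$ and any rv $a$. Put
$g:=P-Q-a$ and
\[
\rho(x):=\frac1T\int_0^T\E\min\left(1,|g(t)|/x\right)dt .
\]
If $K$ and $T/(KL)$ are positive integers, $0<x\le\sqrt L$ and $y=K\sqrt L$, then
\[
\rho(x)-\rho(y)\ge\D(P,Q;x,L)\left(1-\rho(y)\right)-4K^{-1/2}.
\]
\end{lemma}

\begin{proof}
Write $c:=\D(P,Q;x,L)$ and $\phi_x(t):=\min(1,|g(t)|/x)$. Divide $[0,T]$ into
intervals $[s,s+KL]$, and each of these into $K$ blocks of length $L$. Fix such an
interval and let $\overline\phi$ be the average of $\phi_x$ over it. Let $P_i$ and
$Q_i$ be the paths on its $i$th block, modulo constants. For $f$ as in (\ref{KR}),
\[
\overline\phi\ge\frac1K\sum_{i=1}^Kd_{x,L}(P_i,Q_i)
\ge\frac1K\sum_{i=1}^Kf(P_i)-\frac1K\sum_{i=1}^Kf(Q_i).
\]
Whatever the coupling, each of the last two averages is a mean of iid rv's with
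values in $[0,1]$. Its standard deviation is at most $K^{-1/2}/2$. Letting $f$
approach the supremum in (\ref{KR}), we get $\E(c-\overline\phi)^+\le K^{-1/2}$.
Hence
\[
\frac1{KL}\int_s^{s+KL}\E\left[(\phi_x(t)-c)(1-\phi_y(s))\right]dt\ge-K^{-1/2}.
\]
We have $|\phi_x(t)-c|\le1$ and
$\E|\phi_y(t)-\phi_y(s)|\le\E|g(t)-g(s)|/y\le2\sqrt{KL}/y=2K^{-1/2}$. So we may
replace $\phi_y(s)$ by $\phi_y(t)$ at a cost of $2K^{-1/2}$. Averaging over the
intervals gives
\[
\frac1T\int_0^T\E\left[\phi_x(t)(1-\phi_y(t))\right]dt
\ge c\,(1-\rho(y))-3K^{-1/2}.
\]
It remains to note that $\phi_x(1-\phi_y)=\phi_x-\phi_y+\phi_y(1-\phi_x)$ and that
$\phi_y(1-\phi_x)\le x/y\le1/K$.
\end{proof}

\begin{lemma}\label{Lgauss}
Put $c_m(\lambda):=\D(W,e^{-\lambda}W;2^{-m}\sqrt L,L)$, which by scaling does not
depend on $L$. There is an absolute constant $\kappa>0$ such that
\[
c_m(\lambda)\ge\kappa\,m\min(\lambda,m^{-2}),
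\quad\text{for all integers $m\ge1$ and all $\lambda\ge0$.}
\]
\end{lemma}

\begin{proof}
We use four properties of $c_m(\lambda)$.

(a) It is non-decreasing in $m$ and in $\lambda$. The first claim is clear. For the
second, take a coupling $(P,Q)$ and an independent Wiener process $W'$. Consider
$sP+\sqrt{1-s^2}W'$ and $sQ+\sqrt{1-s^2}W'$ for $0\le s\le1$. The first is
standard, the variance parameter of the second runs through $[e^{-2\lambda},1]$,
and their difference is $s(P-Q)$.

(b) For integers $j\ge1$, $c_m(j\lambda)\le jc_m(\lambda)$. This follows from the
triangle inequality, since multiplying both processes by $e^{-i\lambda}\le1$ does
not increase $\D$.

(c) There is $\kappa_0\in(0,1/4]$ such that $c_0(\lambda)\ge\kappa_0\lambda$ for
$\lambda\le1$. Indeed,
\[
f(u):=\frac12\int_0^{1/2}\cos\left(u(t+1/2)-u(t)\right)dt
\]
is $1$-Lipschitz for $d_{1,1}$, and $\E f(\sigma W)=e^{-\sigma^2/4}/4$.

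(d) If $0\le s\le2c_m(\lambda)$ and $j\ge1$ is an integer, then
\[
c_{2(m+j)}(\lambda)\ge s-s^2-8\cdot2^{-j/2}.
\]
To see this, take any coupling of the two processes on $[0,1]$ and any rv $a$.
Apply Lemma \ref{Ladd} with $T=1$, $K=2^j$ and $\sqrt L=2^mx$, first for
$x=x_0:=2^{-2(m+j)}$ and then for $x=2^{-(m+j)}$. Adding the two inequalities gives
$\rho(x_0)\ge s(1-\rho(x_0))-8\cdot2^{-j/2}$, and hence
$\rho(x_0)\ge s-s^2-8\cdot2^{-j/2}$. By choosing $a$ measurably among the
rationals, we can bring $\rho(x_0)$ arbitrarily close to the mean of $d_{x_0,1}$.
This proves (d).

Choose $l_0\ge1$ such that $\sum_{l\ge l_0}l^22^{-l}\le1$ and
$8\cdot2^{-l^2/2}\le\kappa_08^{-l}/16$ for $l\ge l_0$. Define $M_{l_0}:=0$ and
$M_{l+1}:=2(M_l+l^2)$, so that $M_l\le2^l$. Put $b:=\kappa_02^{-l_0-1}\le1/8$ and
$b_l:=b2^{-l}(1+2^{-l})$. We claim that
\[
c_{M_l}(4^{-l})\ge b_l,\qquad l\ge l_0 .
\]
For $l=l_0$ this follows from (c). If it holds for $l$, then (b) gives
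$c_{M_l}(4^{-l-1})\ge b_l/4$. We apply (d) with $s=b_l/2$ and $j=l^2$. We have
\[
s-b_{l+1}=b4^{-l}/4,\qquad s^2\le b4^{-l}/8,\qquad 8\cdot2^{-l^2/2}\le b4^{-l}/8,
\]
so the claim holds for $l+1$.

Now let $2^l\le m<2^{l+1}$ with $l\ge l_0$, and let $0<\lambda\le m^{-2}$. By (a),
(b) and the claim,
\[
c_m(\lambda)\ge\frac{c_m(4^{-l})}{\lceil4^{-l}/\lambda\rceil}
\ge\frac{b2^l\lambda}2\ge\frac{bm\lambda}4 .
\]
For $m<2^{l_0}$ we use (a) and (c). For $\lambda>m^{-2}$ we use (a).
\end{proof}

\begin{lemma}\label{Llazy}
Let $T_1'$ and $T_2'$ be real rv's with laws $P$ and $Q$, and let $a>0$. There are
rv's $T_1$ and $T_2$, with the same respective laws, such that
\[
|T_1-T_2|\le|T_1'-T_2'|+2a\quad\text{and}\quad
\PP(T_1\ne T_2)\le\frac{\E|T_1'-T_2'|}a+|P-Q|(\mathbb R).
\]
\end{lemma}

\begin{proof}
Divide the line into cells of length $a$, with an independent uniform offset. The
cells $I_1$ and $I_2$ which contain $T_1'$ and $T_2'$ differ with probability at
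most $\E|T_1'-T_2'|/a$. Given the offset and these two cells, draw $T_1$ from
$P(\cdot|I_1)$ and $T_2$ from $Q(\cdot|I_2)$, using the maximal coupling when
$I_1=I_2$. The marginal laws are preserved, and each variable moves by at most $a$.
Given the offset, the probability that $I_1=I_2=I$ and $T_1\ne T_2$ is at most
\[
\tfrac12P(I)\left|P(\cdot|I)-Q(\cdot|I)\right|(I)\le|P-Q|(I).
\]
Summing over $I$ finishes the proof. The construction is explicit, so it applies to
conditional laws as well.
\end{proof}

\end{document}
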